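# A short convergence proof for restricted simplicial decomposition with convex constraints

Claude

*Autonomous unpublished manuscript*

The global convergence theorem of Ventura and Hearn for restricted simplicial decomposition is given a short proof under its original hypotheses: a smooth pseudoconvex objective, smooth convex constraints with independent active gradients, additional linear constraints and a bounded feasible region. The proof uses no theorem of the alternative, no multipliers and no stepsize estimates. Finite convergence is also proved, provided that the solution is unique and interior to the nonlinear constraints, the box is small enough, enough points are retained and the subproblems return extreme points. An example shows that the published bound on the box size must be changed.

## 1. Introduction

Ventura and Hearn (1993) carried Restricted Simplicial Decomposition (Hearn, Lawphongpanich and Ventura, 1987) over to problems with convex constraints. Their algorithm, RSDCC, obtains a direction from a scaled form of the linear program of Topkis and Veinott (1967), and then minimizes the objective over the convex hull of a few feasible points. Their main result (Theorem 3.2 of that paper) is that all accumulation points of the iterates are optimal. Its proof follows the pattern that is standard for the Topkis–Veinott method (see Bazaraa and Shetty, 1979). Motzkin's theorem links the subproblem to the Fritz John conditions, and the subproblem value at a limit is compared with the values nearby. Two mean value arguments then supply a uniform feasible step and a uniform decrease. The general approaches of Zangwill (1969) and Polak (1971) instead call for a closed algorithmic map or a continuous optimality function, which must be verified for the method at hand.

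This note replaces those steps by two uses of a single open set: the points that satisfy the nonlinear constraints strictly and are better than a supposedly nonoptimal limit. First, the set contains a ball, and this ball bounds the subproblem values away from zero. Second, the set contains a short step from the limit, and hence the same step from a nearby iterate, which is impossible. The ingredients have precedents. The open set is that of Huard's (1967) method of centres, and reading a normalized linear program in terms of inscribed balls goes back to Elzinga and Moore (1975). Fixing the step at the limit is the device used to show that line search maps are closed (Zangwill, 1969). The contribution here is to combine them into the complete proof in Section 3. Section 4, which is not needed for that proof, treats finite convergence along the lines of Hearn, Lawphongpanich and Ventura (1985).

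## 2. The problem and the RSDCC algorithm

The problem is

$$\min\{f(x): x\in S\},\qquad S=S'\cap S'', \tag{2.1}$$

where $S'=\{x\in\mathbb R^n: g_j(x)\le 0,\ j\in N_q\}$, $S''=\{x\in\mathbb R^n: Ax\le b\}$ and $N_q=\{1,\dots,q\}$. Inner products are written by juxtaposition, and $\|\cdot\|$ is the Euclidean norm. The hypotheses are those of Ventura and Hearn.

**Assumption 2.1.** $f$ is of class $C^1$ and pseudoconvex, i.e., $f(v)<f(x)$ implies $\nabla f(x)(v-x)<0$.

**Assumption 2.2.** Each $g_j$ is convex and of class $C^1$.

**Assumption 2.3.** $S$ is bounded.

**Assumption 2.4.** At every $x\in S$, the vectors $\nabla g_j(x)$ with $g_j(x)=0$ are linearly independent.

For $x\in S$, let $C(x)$ be the set of pairs $(z,d)\in\mathbb R\times\mathbb R^n$ such that

$$\nabla f(x)d\le\|\nabla f(x)\|z, \tag{2.2}$$

$$g_j(x)+\nabla g_j(x)d\le\|\nabla g_j(x)\|z\quad\text{for } j\in N_q, \tag{2.3}$$

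$$x+d\in S''. \tag{2.4}$$

This set is convex and contains $(0,0)$. Below, $\mathrm H(W)$ denotes the convex hull of $W$, and $W^k=W_s^k\cup W_x^k$.

**RSDCC Algorithm.**

*Step 0.* Choose $x^0\in S$, an integer $r\ge1$ and $\mu>0$. Put $\bar x=x^0$, $W_x^0=\{x^0\}$, $W_s^0=\emptyset$ and $k=0$.

*Step 1 (subproblem).* Stop if $\nabla f(x^k)=0$. Otherwise find a solution $(z^k,d^k)$ of

$$\min\{z: (z,d)\in C(x^k),\ \|x^k+d-\bar x\|_\infty\le\mu\},$$

and stop if $z^k\ge0$. Put $y^k=x^k+\bar\alpha d^k$, where $\bar\alpha$ is the largest number in $[0,1]$ for which this point is in $S$.

(i) If $|W_s^k|<r$, add $y^k$ to $W_s^k$ and leave $W_x^k$ unchanged.

(ii) If $|W_s^k|=r$, exchange $y^k$ for the element of $W_s^k$ of least weight in $x^k$, and replace $W_x^k$ by $\{x^k\}$.

Call the resulting sets $W_s^{k+1}$ and $W_x^{k+1}$.

*Step 2 (master problem).* Find a minimizer $x^{k+1}$ of $f$ on $\mathrm H(W^{k+1})$. Write it as a convex combination of $W^{k+1}$, and delete the points of weight zero.

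*Step 3.* If $\|\bar x-x^{k+1}\|_\infty>\frac12\mu$, reset $\bar x=x^{k+1}$. Return to Step 1 with $k+1$ in place of $k$.

Global convergence depends on only two properties of these steps.

**(P1)** *The box constraint admits every $d$ with $\|d\|_\infty\le\frac12\mu$, and none with $\|d\|_\infty>\frac32\mu$.* This holds because $\|\bar x-x^k\|_\infty\le\frac12\mu$ on entry to Step 1.

**(P2)** *The iterates lie in $S$, and $f(x^{k+1})\le f(x^k+\alpha d^k)$ whenever $0\le\alpha\le1$ and $x^k+\alpha d^k\in S$.* This holds because, under either rule, the master problem is solved over a convex subset of $S$ containing $x^k$ and $y^k$. Taking $\alpha=0$ shows that $f(x^k)$ is nonincreasing.

## 3. Global convergence

For $x\in S$, define the open set

$$U(x)=\{v\in\mathbb R^n: f(v)<f(x),\ g_j(v)<0 \text{ for } j\in N_q\}.$$

A *Slater point* is a point of $S''$ at which every $g_j$ is negative.

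**Lemma 3.1.** *Let $x\in S$, $\nabla f(x)\ne0$ and $(z,d)\in C(x)$ with $z<0$. Then $x+\alpha d\in U(x)\cap S''$ for all small $\alpha>0$.*

**Proof.** By (2.2), $\nabla f(x)d<0$. If $g_j(x)=0$, then $\nabla g_j(x)\neq0$ by Assumption 2.4, and (2.3) gives $\nabla g_j(x)d<0$. The other $g_j$ stay negative near $x$, and (2.4) keeps $x+\alpha d$ in $S''$ for $\alpha\le 1$. □

In particular, *a Slater point exists unless RSDCC stops at $x^0$*.

**Lemma 3.2.** *Suppose that a Slater point exists and that $x\in S$ is not optimal. Then there are $w\in\mathbb R^n$ and $\rho>0$ such that $(-\rho,\,w-x')\in C(x')$ for every $x'\in S$ with $f(x')\ge f(x)$.*

**Proof.** Take a feasible point better than $x$ and move it slightly toward the Slater point. By convexity of the $g_j$, this gives a point $w\in U(x)\cap S''$. The open set $U(x)$ contains a closed ball with center $w$ and radius $\rho>0$. For each $v$ in this ball, pseudoconvexity and convexity give

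$$\nabla f(x')(v-x')<0,\qquad g_j(x')+\nabla g_j(x')(v-x')\le g_j(v)<0 .$$

The maximum of $c(v-x')$ over the ball is $c(w-x')+\rho\|c\|$ for any vector $c$. Maximizing the left-hand sides therefore yields (2.2) and (2.3) at $x'$ with $(z,d)=(-\rho,w-x')$. Finally, (2.4) holds because $w\in S''$. □

**Theorem 3.1** (Ventura and Hearn). *Under Assumptions 2.1–2.4, every accumulation point of an infinite sequence $\{x^k\}$ generated by RSDCC solves problem (2.1).*

**Proof** (by contradiction). Let $x^k\to x$ for $k\in K$, with $x$ not optimal. By (P1) we may also assume that $d^k\to d$ for $k\in K$. Pseudoconvexity gives $\nabla f(x)\ne0$, and (P2) gives $x\in S$ and

$$f(x^k)\ge f(x)\quad\text{for all } k. \tag{3.1}$$

The algorithm did not stop at $x^0$, so Lemma 3.2 applies and $(-\rho,w-x^k)\in C(x^k)$ for all $k$. Choose $t\in(0,1]$ with $t\|w-x^k\|_\infty\le\frac12\mu$ for all $k\in K$. Since $C(x^k)$ is convex and contains $(0,0)$, (P1) shows that $t(-\rho,w-x^k)$ is feasible in the subproblem. Hence $z^k\le-t\rho$, so $(-t\rho,d^k)\in C(x^k)$ for $k\in K$. Passing to the limit in (2.2)–(2.4) gives $(-t\rho,d)\in C(x)$.

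By Lemma 3.1, we can fix $\alpha\in(0,1]$ with $x+\alpha d\in U(x)$. As $U(x)$ is open, $x^k+\alpha d^k\in U(x)$ for some $k\in K$. This point lies in $S''$ by (2.4), and hence in $S$. Now (P2) gives

$$f(x^{k+1})\le f(x^k+\alpha d^k)<f(x),$$

contrary to (3.1). □

The proof did not use Assumption 2.3, which here serves only to ensure that accumulation points exist. From Assumption 2.4 it used only that the active gradients are nonzero. Lemma 3.2 also justifies the stopping test.

**Corollary 3.1.** *Under Assumptions 2.1–2.4, suppose that RSDCC stops at $x^k$, and that $k\ge1$ or a Slater point exists. Then $x^k$ is optimal.*

**Proof.** A Slater point exists in either case. If $x^k$ were not optimal, then $\nabla f(x^k)\ne0$. Moreover, Lemma 3.2 with $x=x'=x^k$, followed by scaling as above, would give $z^k<0$. Neither stopping test would be met. □

The proviso cannot be dropped. Take $f(x)=x_2$, $g_1(x)=e^{x_1}-1$, the linear constraints $x_1\ge0$, $-1\le x_2\le1$, and $x^0=0$. Assumptions 2.1–2.4 hold, but the subproblem requires $0\le d_1\le z$, so the algorithm stops at a nonoptimal point. Thus Lemma 3.1(i) of Ventura and Hearn, which equates $z^k\ge0$ with optimality, needs a Slater point. Their theorem on infinite sequences is unaffected, since the first iteration supplies one.

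## 4. Finite convergence

Two further hypotheses of Ventura and Hearn are now imposed.

**Assumption 4.1.** The solution $x^*$ of (2.1) is unique.

**Assumption 4.2.** $x^*$ is an interior point of $S'$.

By Assumption 2.4, $x^*$ is then a Slater point. Let $\varepsilon_1=\min_j\{-g_j(x^*)/\|\nabla g_j(x^*)\|\}$, where a zero denominator gives $+\infty$. Let $\varepsilon_2$ be the radius of the largest ball about $x^*$ in $S'$, and put $\delta=\frac32\mu n^{1/2}$. Since $x^*$ is a local minimizer on $S''$, we have $\nabla f(x^*)(v-x^*)\ge0$ for all $v\in S''$. Denote by $G$ the face of $S''$ on which equality holds.

**Theorem 4.1.** *Let Assumptions 2.1–2.4, 4.1 and 4.2 hold, with $2\delta<\varepsilon_1$, $\delta\le\varepsilon_2$ and $r\ge\dim G+1$. If each $(z^k,d^k)$ is an extreme point of the feasible set of its subproblem, then RSDCC stops at $x^*$ after finitely many cycles.*

**Proof** (by contradiction). By Corollary 3.1, it suffices to rule out an infinite sequence. Such a sequence converges to $x^*$ by Theorem 3.1 and compactness. Once all remaining iterates are within $\frac12\mu$ of one another, $\bar x$ changes at most once more. Its final value satisfies $\|\bar x-x^*\|_\infty\le\frac12\mu$. Hence the polytope

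$$P=\{v\in S'':\|v-\bar x\|_\infty\le\mu\}$$

lies within distance $\delta$ of $x^*$, and so $P\subseteq S$.

By (2.2) and (P1), $-z^k\le\|d^k\|\le\delta$. The constraints (2.3) are therefore inactive whenever

$$2\delta\|\nabla g_j(x^k)\|<-g_j(x^k)\quad\text{for } j\in N_q, \tag{4.1}$$

which holds for large $k$. When they are inactive, the extreme point $(z^k,d^k)$ makes $x^k+d^k$ a vertex of $P$, and this vertex is $y^k$ because $P\subseteq S$. Thus the set $Y=\{y^k:k\ge0\}$ is finite.

For every $k$, the point $x^k$ minimizes $f$ on $\mathrm H(W^k)$ with all weights positive. Also $\bar\alpha>0$ by Lemma 3.1. Consequently

$$\nabla f(x^k)(v-x^k)=0\ \text{ for } v\in W_s^k,\qquad \nabla f(x^k)(y^k-x^k)<0. \tag{4.2}$$

So $y^k$ is outside the affine hull of $W_s^k$. By induction, $W_s^k\cup\{y^k\}$ consists of $|W_s^k|+1$ affinely independent points of $Y$.

Each of the finitely many $v\in Y\setminus G$ has $\nabla f(x^k)(v-x^k)>0$ for large $k$. By (4.2), eventually $W_s^k\cup\{y^k\}\subseteq G$, whence $|W_s^k|\le\dim G<r$. From then on rule (i) applies and no new point enters $W_x^k$. Only finitely many sets $W^k$ can occur, so $f(x^k)$ takes finitely many values. But it decreases strictly, by Lemma 3.1 and (P2). □

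Theorem 4.1 is a corrected form of Theorem 4.3 of Ventura and Hearn, whose lemmas assume $6\mu n^{1/2}\le\varepsilon_1$ and $\mu(\frac14+n^{1/2})\le\varepsilon_2$. Our condition on $\varepsilon_1$ is weaker than theirs, but our condition on $\varepsilon_2$ is stronger. The following example shows that theirs is not sufficient.

**Example 4.1.** Let $n=2$, $\mu=1$, $x^0=(0.2,0.21)$ and

$$f(x)=\|x\|^2+x_2-x_1,\qquad g_1(x)=\|x\|^2-\tfrac{25}{9},\qquad S''=\{x:x_1\le x_2\}.$$

Then $x^*=0$, $G$ is the diagonal, $\varepsilon_1=+\infty$ and $\varepsilon_2=\frac53>\frac14+\sqrt2$.

On $S''$ we have $f(x)\ge\|x\|^2$ and $f(x)\ge x_1^2-x_1-\frac14$. Since $f(x^0)=0.0941$, every iterate satisfies $\|x\|\le0.31$ and $x_2\ge x_1\ge-0.29$. It follows that $\bar x$ stays at $x^0$ and that (4.1) always holds. With extreme point solutions, $x^k+d^k$ is therefore always a vertex of $P$. The vertices of $P$ in $G$ are $(1.2,1.2)$, which is infeasible, and $p=(-0.79,-0.79)$, for which $f(p)>f(x^0)$.

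Suppose that $x^k\notin G$ and $W^k\cap G\subseteq\{p\}$, as is true for $k=0$. Since $G$ is a face, $y^k\in G$ forces $y^k=x^k+d^k=p$. Hence $W^{k+1}\cap G\subseteq\{p\}$, and $x^{k+1}\in G$ would force $x^{k+1}=p$, which is impossible. By induction, no iterate lies in $G$, so $x^*$ is never reached, whatever the value of $r$.
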